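# Choosing the Metric after the Data Is Collected: Optimal Rates for Shuffled Private Kernel Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shuffled differential privacy lets a learner collect a Gaussian kernel density estimate from $n$ end users in one shot, with error about $1/(\varepsilon n)$ in any dimension. The kernel is fixed before any data is seen. We ask what it costs to choose its metric afterwards, and we determine the optimal error exponents for protocols whose privacy survives dropouts. In high dimension, one direction, unknown at collection time, can be stretched by any factor $s<\sqrt2$ at no asymptotic cost. Beyond $\sqrt2$, the optimal error is $(\varepsilon n)^{-\frac4\pi\arcsin(1/s)+o(1)}$. If all features may be reweighted within a constant factor, no polynomial number of users makes the error vanish, although polynomially many suffice under central DP. One protocol attains all these rates. The lower bounds rest on a general theorem: every such protocol is essentially dominated, on all shift-invariant kernels at once, by reweighted random Fourier features.

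## 1 Introduction

Wagner (2025) studies learning from end users who contribute one data point each and then leave. His shuffled DP protocol releases a kernel density estimate (KDE) per class, and the resulting classifier is a private analog of nearest neighbors. For the Gaussian kernel its error is $O(\sqrt{\log(1/\delta)}/(\varepsilon n))$, which essentially matches central DP.

Such a classifier depends on its metric. A learner may later find, say from public data, that some direction of the embedding space deserves more weight, or may wish to apply a linear adapter to the embeddings. By then the users are gone. This raises the question: *how accurately can a one-shot collection answer density queries in a metric that is chosen later?*

**Our results.** A query now consists of a point $y\in\mathbb R^d$ and a matrix $A$, and asks for the KDE at $y$ under the kernel $\mathbf k_A(z)=\exp(-z^TAz)$. We assume that $\mathbb I\preceq A\preceq\kappa\mathbb I$ for a constant $\kappa>1$, and that $A-\mathbb I$ has rank at most $r$. Thus at most $r$ directions are stretched, each by at most $\sqrt\kappa$. With $N=\varepsilon n$, the optimal error is as follows.

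| Regime | Optimal error |
|---|---|
| $r\ll\ln N\ll d$, $\ \kappa\le2$ | $N^{-1+o(1)}$ |
| $r\ll\ln N\ll d$, $\ \kappa>2$ | $N^{-\frac4\pi\arcsin(1/\sqrt\kappa)+o(1)}$ |
| $\ln r\ll\ln N\ll r$ | $\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{(2+o(1))\ln N/\ln(r/\ln N)}$ |
| $N\le r^{O(1)}$ | $\Theta(1)$ |

For example, keeping the option to double a single direction changes the rate from $1/N$ to $N^{-2/3}$.

The lower bounds allow any number of messages per user and any analyzer. They follow from Theorem 3.2, which reduces the design of a protocol to the choice of a frequency distribution. That theorem also addresses a point left open by Wagner (2025, Appendix B.2), namely whether an approach other than quantized random features could lower the error. For shift-invariant kernels and dropout-robust protocols, the gain is at most a factor $O(\sqrt{\log(1/\delta)})$, and at most a constant under Rényi DP.

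## 2 Background and Preliminaries

### 2.1 Shuffled DP with Dropouts

In a one-round shuffled protocol, each of $n$ users applies the same randomizer to her input, with access to public randomness. The analyzer's *view* consists of the public randomness and all the messages in random order. Views take values in a standard Borel space.

Neighboring datasets differ in one user's input. The protocol is $(\varepsilon,\delta)$-DP if the laws $P,P'$ of the view on neighbors satisfy $P(S)\le e^\varepsilon P'(S)+\delta$ for all events $S$. We call it *$\varepsilon$-Rényi private* if their Rényi divergence of order two satisfies $D_2(P\|P')\le\varepsilon^2$.

Following Balcer et al. (2021), a guarantee holds *robustly* if it holds whenever at least $n/2$ of the users take part. This is a natural demand when users are uncommitted. Accuracy is required only when all $n$ take part.

### 2.2 Kernel Densities and Fourier Features

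A *kernel* is a continuous even function $\mathbf k:\mathbb R^d\to\mathbb R$ that vanishes at infinity. Its KDE on a dataset $X$ is $KDE_X(y)=\frac1n\sum_{x\in X}\mathbf k(x-y)$.

Random Fourier features (Rahimi & Recht, 2007) sample frequencies from the Fourier transform of $\mathbf k$. If the frequencies come from another distribution $\mu$, they can be reweighted by a function $a\in L_2(\mu)$. The resulting trade-off between bias and noise is measured by
$$
\mathcal E_\mu(\mathbf k,N)=\inf_{a}\left\{\sup_z\Big|\mathbf k(z)-\int a(\omega)\cos(\omega^Tz)\,d\mu(\omega)\Big|+\frac{\|a\|_{L_2(\mu)}}{N}\right\}.
$$
For a signed measure $\nu$, we write $\|\nu\|$ for its total variation norm and $\hat\nu(\omega)=\int e^{i\omega^Tz}d\nu(z)$.

### 2.3 Additional Related Work

Work on private KDE release fixes the kernel in advance (Coleman & Shrivastava, 2021; Wagner et al., 2023; Backurs et al., 2024), including the recent faster mechanisms of Wagner (2026) and Mahabadi et al. (2026). Under local DP, a scalar bandwidth can be selected later by splitting the privacy budget over a grid (Schluttenhofer & Johannes, 2022). Houssiau et al. (2022) reuse a private feature sketch for new tasks by fitting linear weights, as our analyzer does. We know of no earlier optimal rates for a metric chosen at query time.

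The closest result to Theorem 3.2 is by Edmonds et al. (2020). They show that factorization mechanisms are optimal for linear queries under non-interactive *local* DP, up to logarithmic losses. For robust shuffling, Balcer et al. (2021) introduced padding with dummy users, and Cheu & Ullman (2021) combined it with a hybrid argument to separate shuffled from central DP. We use both ideas. The bounds of Cheu & Ullman concern population estimation. Our hybrid tracks the bias of the empirical estimate, which lets it reach errors below $1/\sqrt n$.

Several other tools are borrowed. Extracting a factorization from an unbiased private estimator appears in Nikolov & Tang (2024). Averaging a factorization over translations is classical (see Bożejko & Fendler, 1984). Polynomial approximation was used for private marginals by Thaler et al. (2012), with local DP lower bounds by Edmonds et al. that match up to a constant in the exponent. Solving a bias–noise trade-off by complex analysis follows work on population recovery (Polyanskiy et al., 2017), and Lemma A.3 is an extrapolation formula of Carleman's type.

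## 3 Data Collection with a Deferred Kernel

### 3.1 Fourier Features Are Universal

**Definition 3.1 (deferred-kernel KDE).** The analyzer receives a kernel $\mathbf k$ after the users have sent their messages, and outputs a function $\widetilde K$. Its error on $\mathbf k$ is the supRMSE of Wagner (2025), taken over worst-case data:
$$
\mathrm{supRMSE}(\mathbf k)=\sup_{X\in(\mathbb R^d)^n}\ \sup_{y\in\mathbb R^d}\sqrt{\mathbb E\big(\widetilde K(y)-KDE_X(y)\big)^2}.
$$

Our protocol is a Poissonized variant of Wagner's protocol with randomized-response bitsums. The kernel enters only in the last step.

> **Algorithm 1: Shuffled DP KDE with a deferred kernel**
>
> **Global initialization.** Given $\mu$ and $\varepsilon$, set $M=\varepsilon^2n/12$ and $I=\lceil nM\rceil$. Publish independent $\omega_i\sim\mu$ and $\beta_i\sim\mathrm{Uniform}[0,2\pi)$ for $i\in[I]$.
>
> **Randomizer.** On input $x$, send $\mathrm{Poisson}(M)$ independent messages $(i,b)$. Here $i$ is uniform in $[I]$, and $b\in\{\pm1\}$ has mean $\frac12\cos(\omega_i^Tx+\beta_i)$.
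>
> **Analyzer.** For each $i$, publish the sum $F_i$ of the signs tagged $i$.
>
> **KDE query.** Given $y$ and $\mathbf k$, choose a weight function $a$ for $\mathbf k$. Return $\frac4{nM}\sum_iF_i\,a(\omega_i)\cos(\omega_i^Ty+\beta_i)$.

**Theorem 3.2.** *Let $0<\varepsilon\le1$ and $n\ge8$.*

*(i) For every $\mu$, Algorithm 1 is robustly $\varepsilon$-Rényi private, and for every kernel it achieves*
$$\mathrm{supRMSE}(\mathbf k)\le11\,\mathcal E_\mu(\mathbf k,\varepsilon n).$$
*If $1\le\ln(1/\delta)\le\varepsilon n/12$, then running it with $\varepsilon/\sqrt{3\ln(1/\delta)}$ in place of $\varepsilon$ makes it robustly $(\varepsilon,\delta)$-DP.*

*(ii) For every randomizer that is robustly $\varepsilon$-Rényi private or robustly $(\varepsilon,n^{-2})$-DP, there is a distribution $\mu$ such that, for every kernel and every analyzer,*
$$\mathrm{supRMSE}(\mathbf k)\ge\tfrac1{14}\,\mathcal E_\mu(\mathbf k,\varepsilon n).$$

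The distribution in (ii) is the power spectrum of the view's likelihood ratio, regarded as a function of one user's input. The proof is in Appendix A.1.

### 3.2 Stretching a Few Directions

From now on $\kappa>1$ is fixed and $1\le r\le d$. We assume $\varepsilon\le1$, $\delta\le n^{-2}$, $N=\varepsilon n\to\infty$ and $\ln(1/\delta)=N^{o(1)}$. Let
$$\mathcal A(\kappa,r)=\{A:\ \mathbb I\preceq A\preceq\kappa\mathbb I,\ \operatorname{rank}(A-\mathbb I)\le r\}.$$
Let $\alpha^*$ be the infimum of $\sup_{A\in\mathcal A(\kappa,r)}\mathrm{supRMSE}(\mathbf k_A)$ over robustly $(\varepsilon,\delta)$-DP protocols.

All our upper bounds use one frequency distribution $\mu_*$. With probability $1/2$ set $u=1$, and otherwise draw $u$ uniformly from $(0,1)$. Then draw $\omega\sim\mathcal N(0,\frac2u\mathbb I)$. In particular, neither $\kappa$ nor $r$ has to be known at collection time.

**Theorem 3.3 (low rank).** *Let $\gamma(\kappa)=\min\{1,\frac4\pi\arcsin\frac1{\sqrt\kappa}\}$. If $r=o(\ln N)$ and $\ln N=o(d)$, then*
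$$\alpha^*=N^{-\gamma(\kappa)+o(1)}.$$
*If $r$ is fixed and $d\ge\ln^2N$, then up to constants, $\alpha^*N^{\gamma(\kappa)}$ lies between $(\ln N)^{-3/2}$ and $(\ln N)^{1+r/2}\sqrt{\ln(1/\delta)}$. If $r$ is fixed and $\kappa<2$, then $\alpha^*=O(\sqrt{\ln(1/\delta)}/N)$ in every dimension.*

At $\kappa=2$, the importance weights from the original Gaussian frequencies to the stretched ones cease to have finite variance. Truncating them gives the exponent $2/\kappa$, which is suboptimal. The optimal analyzer recovers the discarded high frequencies from the features with $u<1$, and corrects the remaining $d-r$ directions by analytic extrapolation in $u$. The proof is in Appendix A.2.

### 3.3 Reweighting Many Features

**Theorem 3.4 (high rank).** *Let $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.*

*(i) For every $C$ there is $c>0$ such that $\alpha^*\ge c$ whenever $N\le r^C$ and $r$ is large enough.*

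*(ii) If $\ln r=o(\ln N)$ and $\ln N=o(r)$, then*
$$\alpha^*=\rho^{(2+o(1))\ln N/\ln(r/\ln N)}.$$

*Both lower bounds hold already for diagonal $A$ with entries in $\{1,\kappa\}$.*

In the range of (ii), error $\alpha$ therefore takes $N=(r/k)^{(1/2+o(1))k}$, where $k=\ln(1/\alpha)/\ln(1/\rho)$. A trusted curator needs far fewer users.

**Proposition 3.5.** *Under central $(\varepsilon,0)$-DP, one release achieves supRMSE $\alpha\le1/2$ on all of $\mathcal A(\kappa,d)$ with $\varepsilon n=O(d^3\ln^2(d\kappa/\alpha)/\alpha^3)$.*

Thus the match between shuffled and central DP for a fixed kernel becomes a superpolynomial gap when the feature weights are deferred. This holds even if they may change by only one percent. The proofs are in Appendices A.3 and A.4.

## 4 Conclusion

A one-shot shuffled collection can be reused under a new metric, at a price set by the rank and the size of the change. Mild low-rank changes are free, larger ones reduce the error exponent, and full-rank changes require superpolynomially many users. Our lower bounds concern density estimation on all of $\mathbb R^d$ by robust one-round protocols. We leave open the transition at $r=\Theta(\ln N)$, the rates for unit-norm data, and the optimal low-rank exponent under central DP.

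## A Proofs

### A.1 Proof of Theorem 3.2

We first analyze Algorithm 1. For part (ii), we reduce to one user, linearize her effect on the view, and average over translations.

#### A.1.1 The Protocol

**Accuracy.** Given the public randomness, the $F_i$ are independent, with mean $\frac M{2I}\sum_{x\in X}\cos(\omega_i^Tx+\beta_i)$ and variance $nM/I$. So the conditional variance of the output has expectation $8\|a\|^2/(nM)$. Its conditional mean is an average of $I$ independent copies of
$$2a(\omega)\cos(\omega^Ty+\beta)\cdot\frac1n\sum_{x\in X}\cos(\omega^Tx+\beta).$$
This variable has mean $\frac1n\sum_x\int a(\omega)\cos(\omega^T(x-y))\,d\mu$ and second moment at most $2\|a\|^2$. The total variance is therefore at most $10\|a\|^2/(nM)=120\|a\|^2/(\varepsilon n)^2$. A nearly optimal $a$ gives the stated bound.

**Privacy.** Fix the public randomness. The view is a post-processing of the counts of the $2I$ possible messages. These are independent Poisson variables with means
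$$\lambda_{i,b}=\frac M{2I}\sum_x\Big(1+\frac b2\cos(\omega_i^Tx+\beta_i)\Big)\ge\frac{Mn}{8I},$$
where the sum is over at least $n/2$ participants. Changing one input moves each mean by at most $M/(2I)$. Hence the relative changes $\eta_{i,b}$ satisfy $|\eta_{i,b}|\le4/n$ and $\sum\lambda_{i,b}\eta_{i,b}^2\le4M/n$. For $2\le p\le n/4$, Taylor's theorem gives
$$D_p=\sum_{i,b}\lambda_{i,b}\frac{(1+\eta_{i,b})^p-1-p\eta_{i,b}}{p-1}\le\frac p2\Big(1+\frac4n\Big)^p\frac{4M}n\le\frac{p\varepsilon^2}2.$$
The case $p=2$ is the first claim. A bound $D_p\le t$ implies $(t+\frac{\ln(1/\delta)}{p-1},\delta)$-DP (Mironov, 2017). Taking $p=3\ln(1/\delta)/\varepsilon$ in the rescaled protocol gives the second claim.

#### A.1.2 Reduction to One User

Let $P_x$ be the law of the view when $\lceil n/2\rceil$ users take part, one holding $x$ and the others holding $0$. By robustness, $P_x$ and $P_0$ satisfy the privacy guarantee.

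Fix a kernel, an analyzer with $\mathrm{supRMSE}(\mathbf k)=\alpha<\infty$, and a query $y$. Put $W(x)=\mathbf k(x-y)$.

**Lemma A.1.** *For all probability measures $\nu^+,\nu^-$ on $\mathbb R^d$, there is a function $h$ of this view such that $\mathbb E_{P_x}(h-W(x))^2\le(n\alpha)^2$ for every $x$, and*
$$\Big|\int\big(\mathbb E_{P_x}h-W(x)\big)\,d(\nu^+-\nu^-)(x)\Big|\le4\alpha.$$

*Proof.* Let $m=n-\lceil n/2\rceil+1>n/2$, and draw $J$ uniformly from $[m]$. Complete the view to $n$ users by simulating $J-1$ users with inputs from $\nu^+$ and $m-J$ users with inputs from $\nu^-$. Compute $n\widetilde K(y)$, and subtract the values of $W$ at the $n-1$ known inputs. Let $h$ be the expectation of the result given the original view. Jensen's inequality gives the first claim.

Let $b_j$ be the expected signed error of $n\widetilde K(y)$ when $j$ inputs come from $\nu^+$, $m-j$ come from $\nu^-$, and the rest are $0$. The integral equals $\mathbb E[b_J-b_{J-1}]=(b_m-b_0)/m$, and $|b_j|\le n\alpha$. ∎

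#### A.1.3 Linearization

We construct a map $\phi:\mathbb R^d\to L_2(P_0)$, depending only on the randomizer, with $\|\phi(x)\|\le2\varepsilon$. For every $h$ as above and $g=h-W(0)$, it will satisfy
$$\big|\mathbb E_{P_x}h-\mathbb E_{P_0}h-\langle\phi(x),g\rangle\big|\le4\alpha.\tag{1}$$

Under Rényi privacy, take $\phi(x)=dP_x/dP_0-1$, using a jointly measurable version. Then $\|\phi(x)\|^2\le e^{\varepsilon^2}-1$, and the left side of (1) is zero.

Under $(\varepsilon,\delta)$-DP with $\delta=n^{-2}$, let $1+\phi(x)$ be the density of the absolutely continuous part of $P_x$, clipped to $[e^{-\varepsilon},e^\varepsilon]$. Then $|\phi(x)|\le2\varepsilon$ and
$$P_x=(1+\phi(x))P_0+Q^+-Q^-,$$
where $Q^+=(P_x-e^\varepsilon P_0)_+\le P_x$ and $Q^-=(e^{-\varepsilon}P_0-P_x)_+\le P_0$ each have mass at most $\delta$.

The measure $e^{-\varepsilon}(P_x-Q^+)$ lies below both $P_x$ and $P_0$ and has mass at least $1/4$. The triangle inequality in its $L_2$ space gives $|W(x)-W(0)|\le4n\alpha$. By Cauchy–Schwarz,
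$$\Big|\int g\,dQ^+\Big|+\Big|\int g\,dQ^-\Big|\le2\sqrt\delta\,n\alpha+4\delta n\alpha\le4\alpha,$$
which proves (1).

Now let $\nu\in L_1(\mathbb R^d)$ be real and compactly supported, with $\int\nu=0$. Apply Lemma A.1 and (1) to the normalized positive and negative parts of $\nu(\cdot-y)$. Since $\|g\|_{L_2(P_0)}\le n\alpha$, we obtain for every $y$,
$$\int\mathbf k\nu\le6\alpha\|\nu\|+n\alpha\Big\|\int\phi(y+z)\nu(z)\,dz\Big\|.\tag{2}$$

#### A.1.4 Finishing the Proof

Let $\phi_R=\phi\cdot\mathbf 1_{[-R,R]^d}$, and define
$$d\mu_R(\omega)=\frac{\|\hat\phi_R(\omega)\|^2\,d\omega}{4\varepsilon^2(2R)^d(2\pi)^d}.$$
By Plancherel's theorem for Hilbert-valued functions, $\mu_R$ has mass at most one. If $\nu$ is supported in $[-\ell,\ell]^d$, the same theorem bounds the average of the squared last norm in (2), over $y\in[-R+\ell,R-\ell]^d$, by
$$4\varepsilon^2\Big(\frac R{R-\ell}\Big)^d\int|\hat\nu|^2d\mu_R.$$
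Let $\mu$ be a vague subsequential limit of $\mu_R$ as $R\to\infty$, with any missing mass placed at the origin. It depends only on the randomizer. Since $\hat\nu$ is continuous and vanishes at infinity,
$$\int\mathbf k\nu\le6\alpha\|\nu\|+2\varepsilon n\alpha\|\hat\nu\|_{L_2(\mu)}.$$

Apply the Hahn–Banach theorem to the subspace $\{(\nu,\hat\nu)\}$ of the real vector space $L_1\oplus L_2(\mu;\mathbb C)$. It gives a function $f$ with $\|f\|_\infty\le6\alpha$ and a function $a$ with $\|a\|_{L_2(\mu)}\le2\varepsilon n\alpha$, such that
$$\int\mathbf k\nu=\int f\nu+\operatorname{Re}\int a\hat\nu\,d\mu$$
for all our test functions $\nu$. Hence $\mathbf k(z)-f(z)-\operatorname{Re}\int ae^{i\omega^Tz}d\mu$ equals a constant $c$ almost everywhere. Symmetrize in $z\mapsto-z$, replace $a$ by its real part, and use continuity to get
$$\sup_z\Big|\mathbf k(z)-c-\int a(\omega)\cos(\omega^Tz)\,d\mu\Big|\le6\alpha.$$
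Averaging over growing cubes gives $|c+a(0)\mu(\{0\})|\le6\alpha$. We may therefore drop $c$ and set $a(0)=0$, leaving bias at most $12\alpha$. Thus $\mathcal E_\mu(\mathbf k,\varepsilon n)\le14\alpha$. ∎

We will apply part (ii) through the following lemma.

**Lemma A.2.** *Let $(A,\nu)$ be a random pair of a matrix and a signed measure. Suppose that $\|\nu\|\le V$ always, and that $\mathbb E|\hat\nu(\omega)|^2\le\eta^2$ for every $\omega$. Then for every $\mu$,*
$$\sup_A\mathcal E_\mu(\mathbf k_A,N)\ge\frac{\mathbb E\int\mathbf k_A\,d\nu}{V+N\eta}.$$

*Proof.* Cauchy–Schwarz gives $\int\mathbf k_A\,d\nu\le\mathcal E_\mu(\mathbf k_A,N)\,(\|\nu\|+N\|\hat\nu\|_{L_2(\mu)})$. Take expectations. ∎

### A.2 Proof of Theorem 3.3

Constants may depend on $\kappa$. For large $N$ we prove
$$\sup_{A\in\mathcal A(\kappa,r)}\mathcal E_{\mu_*}(\mathbf k_A,N)\le N^{-\gamma(\kappa)}\ln N\,\Big(\frac{C\ln N}r\Big)^{r/2}\qquad(r\le\ln N),\tag{3}$$
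$$\inf_\mu\sup_{A\in\mathcal A(\kappa,1)}\mathcal E_\mu(\mathbf k_A,N)\ge c\,N^{-\gamma(\kappa)}(\ln N)^{-3/2}e^{-C\ln^2N/d}\qquad(d\ge3).\tag{4}$$
With Theorem 3.2, these give the first two assertions. The third is proved at the end of A.2.2.

When constructing weights for $\mu_*$, we let $a$ depend on both $u$ and $\omega$. This is harmless, since conditioning on $\omega$ preserves the represented function and does not increase the norm.

#### A.2.1 An Extrapolation Formula

Let $b=\frac2\pi\ln N$ and $\kappa'\ge2$. Put $\vartheta=2\arcsin(1/\sqrt{\kappa'})\le\pi/2$ and $\gamma'=\gamma(\kappa')$. Then $1-\cos\vartheta=2/\kappa'$ and $e^{b\vartheta}=N^{\gamma'}$.

**Lemma A.3.** *Let $\lambda\ge b+1$ and $E_\lambda=N^{-\gamma'}e^{2\lambda/\kappa'}$. There is a real function $g_\lambda$ on $(0,1)$ such that*
$$\sup_{s\ge0}\Big|e^{-s}-\int_0^1g_\lambda(u)e^{-s/u}du\Big|\le2^rE_\lambda,\qquad|g_\lambda(u)|\le(b+1)(2u)^rNe^{-\lambda u}E_\lambda.$$

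*Proof.* On $\mathbb C\setminus[-b,b]$ define, with principal branches,
$$\Phi(\zeta)=\zeta\sqrt{1-b^2/\zeta^2}-\zeta+b\arcsin(b/\zeta).$$
Its real part is bounded, vanishes on the imaginary axis, and equals $\ln N-\zeta$ on both sides of $(0,b)$. For real $\lambda\ge b$,
$$\Phi(\lambda)=\max_{0\le\psi\le\pi/2}\big[b\psi-\lambda(1-\cos\psi)\big],$$
since the bracket is concave and stationary at $\sin\psi=b/\lambda$. Taking $\psi=\vartheta$ gives $e^{-\Phi(\lambda)}\le E_\lambda$.

On the right half-plane slit along $(0,b/\lambda]$, let
$$G(u)=e^{\Phi(\lambda u)-\Phi(\lambda)}\Big(\frac{2u}{1+u}\Big)^r\frac2{u^2-1}.$$
The only pole of $G(u)e^{-s/u}$ is at $u=1$, with residue $e^{-s}$. The function is bounded near both ends of the slit and is $O(|u|^{-2})$ at infinity. So $e^{-s}$ equals its boundary integral divided by $2\pi i$.

The imaginary axis contributes at most $\frac1{2\pi}\int2^rE_\lambda\frac{2\,dv}{1+v^2}=2^rE_\lambda$ in absolute value. The slit contributes $\int g_\lambda(u)e^{-s/u}du$, where $g_\lambda(u)=\frac1\pi\operatorname{Im}G(u+i0)$ for $u<b/\lambda$ and $g_\lambda=0$ elsewhere. On the slit $1-u^2\ge1/(b+1)$, which gives the bound on $g_\lambda$. ∎

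#### A.2.2 Upper Bound

Split $z=(z_\parallel,z_\perp)$ along an $r$-dimensional subspace containing the range of $A-\mathbb I$, and split $\omega$ likewise. Put $s=\|z_\perp\|^2$ and $\lambda=\|\omega_\parallel\|^2/8$. Then
$$\mathbf k_A(z)=e^{-s}\int p_A(\omega_\parallel)\cos(\omega_\parallel^Tz_\parallel)\,d\omega_\parallel,$$
where $p_A\le(4\pi)^{-r/2}e^{-2\lambda/\kappa}$ is a Gaussian density. Under $\mu_*$ and given $u$, the vector $\omega_\parallel$ has density $q_u=(u/4\pi)^{r/2}e^{-2\lambda u}$, and averaging over $\omega_\perp$ contributes the factor $e^{-s/u}$.

Take $\kappa'=\max\{\kappa,2\}+r/\ln N$ and $\Delta=1/\kappa-1/\kappa'$. Define
$$a=\begin{cases}2p_A/q_1&\text{if }u=1\text{ and }\lambda<b+1,\\ 2p_A\,g_\lambda(u)/q_u&\text{if }u<1\text{ and }\lambda\ge b+1,\\0&\text{otherwise.}\end{cases}$$

**Bias.** Frequencies with $\lambda<b+1$ are represented exactly. By Lemma A.3, the others contribute at most
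$$2^r\int p_AE_\lambda\,d\omega_\parallel\le(4/\Delta)^{r/2}N^{-\gamma'}.$$

**Noise.** We have
$$\mathbb Ea^2=2\int_{\lambda<b+1}\frac{p_A^2}{q_1}\,d\omega_\parallel+2\int_0^1\!\!\int_{\lambda\ge b+1}\frac{p_A^2g_\lambda^2}{q_u}\,d\omega_\parallel\,du.$$
The first integrand is at most $(4\pi)^{-r/2}e^{-4\lambda\Delta}$ times $e^{2\lambda\cos\vartheta}$. Since $\cos\vartheta\le\pi/2-\vartheta$, the latter factor is at most $e^2N^{2-2\gamma'}$. By Lemma A.3, the second integrand is at most $(4\pi)^{-r/2}e^{-4\lambda\Delta}$ times $(b+1)^24^rN^{2-2\gamma'}$. Integrating gives
$$\|a\|/N\le C\ln N\,(4/\Delta)^{r/2}N^{-\gamma'}.$$

Finally, $\Delta\ge cr/\ln N$, and $N^{-\gamma'}\le e^{Cr}N^{-\gamma(\kappa)}$ because $\gamma$ is Lipschitz. This proves (3).

If $\kappa<2$, take instead $a=2\cdot\mathbf 1[u=1]\,p_A/q_1$. It has no bias, and a Gaussian integral gives $\mathbb Ea^2\le2(\kappa(2-\kappa))^{-r/2}$. This proves the third assertion.

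#### A.2.3 Lower Bound

For $\kappa\le2$, apply Lemma A.2 with $A=\mathbb I$ and $\nu$ a unit mass at the origin.

Assume $\kappa>2$. Put $D=d-1$, $\xi=\frac4\pi\ln N$ and $y_0=\arcsin(1/\sqrt\kappa)<\pi/4$. Let $v$ be a uniformly random unit vector, and let $A=\mathbb I+(\kappa-1)vv^T$. For $t\in[-1,1]$, let $\Pi_t$ be the law, given $v$, of
$$\sqrt S\,\big(tv+\sqrt{1-t^2}\,Z\big),$$
where $Z\sim\mathcal N(0,(\mathbb I-vv^T)/D)$ and $S$ is an independent exponential variable with mean $\xi$. Define
$$\nu=\int_{\mathbb R}\frac{\cos\xi x}{\cosh^2x}\,\Pi_{\tanh x}\,dx,\qquad\text{so that }\|\nu\|\le2.$$

**Correlation with the kernel.** Let $Y=\|Z\|^2\sim\chi^2_D/D$. Integrating out $S$ gives
$$\int\mathbf k_A\,d\nu=\frac1{1+\xi\kappa}\,\mathbb E\,J\Big(\frac{1+\xi Y}{1+\xi\kappa}\Big),\qquad J(\theta)=\int_{\mathbb R}\frac{e^{i\xi x}\,dx}{\sinh^2x+\theta}.$$
For $0<y<\pi/2$, the residues in the strip $0<\operatorname{Im}x<\pi$ give
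$$J(\sin^2y)=\frac{2\pi}{\sin2y}\cdot\frac{e^{-\xi y}-e^{-\xi(\pi-y)}}{1-e^{-\pi\xi}}>0.$$
For $\theta\ge1$, shift the contour up by $\pi/4$. Since $|\sinh^2(x+i\pi/4)+\theta|\ge\frac12\cosh2x$ for real $x$, we get $|J(\theta)|\le\pi/N$.

With probability at least $1/2$ we have $Y\le1$. The argument of $J$ is then $\sin^2y$ with $y\le y_0+O(1/\xi)$. Since $e^{-\xi y_0}=N^{-\gamma(\kappa)}\gg1/N$, it follows that
$$\int\mathbf k_A\,d\nu\ge c\,N^{-\gamma(\kappa)}/\ln N.\tag{5}$$

**Fourier transform.** Fix $\omega$. Let $\omega_1=v^T\omega$, $\omega_\perp=\omega-\omega_1v$ and $T=D\omega_1^2/\|\omega_\perp\|^2$, with $T=0$ if $\omega=0$. Then
$$\hat\Pi_t(\omega)=\mathbb E_S\exp\Big(i\sqrt S\,t\omega_1-\frac{S(1-t^2)\|\omega_\perp\|^2}{2D}\Big).$$
For complex $|t|\le1$ we have $\operatorname{Re}(1-t^2)\ge2(\operatorname{Im}t)^2$. With $m=\sqrt S\,|\operatorname{Im}t|$, the real part of the exponent is at most
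$$m|\omega_1|-m^2\|\omega_\perp\|^2/D\le T/4.$$
So $\hat\Pi_t(\omega)$ extends analytically to the unit disk, continuously up to its boundary, with modulus at most $e^{T/4}$.

The function $\tanh$ maps the strip $|\operatorname{Im}x|\le\pi/4$ into the closed disk. Split $\cos\xi x$ into two exponentials, and shift their contours to $\operatorname{Im}x=\pm\pi/4$. Since $\int|\cosh(x\pm i\pi/4)|^{-2}dx=\pi$ and $\|\nu\|\le2$, we obtain
$$|\hat\nu(\omega)|\le\pi\min\{1,e^{T/4}/N\}.$$

For $\omega\ne0$, the ratio $\|\omega_\perp\|^2/\|\omega\|^2$ is distributed as $1-v_1^2$. This is at least $1-v_1^2-v_2^2$, whose distribution function is $x^{(D-1)/2}$. Therefore
$$\Pr[T>2y]\le(1+2y/D)^{-(D-1)/2}\le e^{-y+(y+y^2)/D}.$$
With $L=2\ln N$, this gives
$$\mathbb E|\hat\nu(\omega)|^2\le\frac{\pi^2}{N^2}\Big(1+\int_0^Le^y\Pr[T>2y]\,dy\Big)\le\frac{\pi^2(1+L)}{N^2}\,e^{(L+L^2)/D}.$$
Combining this with (5) in Lemma A.2 proves (4). ∎

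### A.3 Proof of Theorem 3.4

#### A.3.1 Upper Bound

Write $A=\mathbb I+(\kappa-1)B$, where $0\preceq B\preceq\mathbb I$ has rank at most $r$. Put $s=\|z\|^2$ and $q=z^TBz/s\in[0,1]$, with $q=0$ at $z=0$.

**Lemma A.4.** *For $\tau\ge1$ and integer $j\ge1$, the function $(e^{-s}-e^{-\tau s})q^j$ is represented exactly under $\mu_*$ by a weight of norm at most $\sqrt2\,\tau j^2\binom{r+j-1}j^{1/2}$.*

*Proof.* The function equals $\int_1^\infty w(t)\,(z^TBz)^je^{-ts}\,dt$, where
$$0\le w(t)=\frac{(t-1)^{j-1}-\mathbf 1[t>\tau](t-\tau)^{j-1}}{(j-1)!}\le\frac{\tau j^2t^{j-2}}{j!}.$$
Work in an eigenbasis of $B$, and let $\omega\sim\mathcal N(0,2t\mathbb I)$. For a multi-index $m$ with $|m|=j$, the Hermite polynomials satisfy
$$z^{2m}e^{-ts}=(-2t)^{-j}\,\mathbb E\big[\mathrm{He}_{2m}(\omega/\sqrt{2t})\cos(\omega^Tz)\big].$$
Expanding $(z^TBz)^j$ gives $(z^TBz)^je^{-ts}=\mathbb E[H_t(\omega)\cos(\omega^Tz)]$ for a polynomial $H_t$. By orthogonality and $(2m)!\le4^j(m!)^2$,
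$$\mathbb EH_t^2\le(2t)^{-2j}\sum_{m\in\mathbb Z_{\ge0}^r,\,|m|=j}\Big(\frac{j!}{m!}\Big)^2(2m)!\le\frac{(j!)^2}{t^{2j}}\binom{r+j-1}j.$$
Under $\mu_*$, the variable $t=1/u$ has density $1/(2t^2)$ on $(1,\infty)$. Take $a=2t^2w(t)H_t(\omega)$ there, and $a=0$ at $t=1$. ∎

Substitute $q=(1-\cos\varphi)/2$ and $\zeta=e^{i\varphi}$, so that
$$\mathbf k_A(z)=\exp\Big(-s\Big[\frac{\kappa+1}2-\frac{\kappa-1}4(\zeta+\zeta^{-1})\Big]\Big).$$
The Laurent coefficients in $\zeta$ are symmetric and nonnegative, and the value at $\zeta=1/\rho$ is $1$. Hence truncation at degree $k$ has error at most $2\rho^{k+1}$, uniformly in $s$.

Apply this Chebyshev truncation to $\mathbf k_A-e^{-s}$ as a function of $q$. That function vanishes at $q=0$, so deleting the constant term of the resulting polynomial in $q$ at most doubles the error.

Each Chebyshev coefficient is a signed mixture of the functions $e^{-\tau s}-e^{-s}$ with $\tau\in[1,\kappa]$, of total weight at most $2$. The coefficients of the Chebyshev polynomial $T_i(1-2q)$ alternate in sign, so their absolute sum is $T_i(3)\le6^i$. The function $e^{-s}$ itself has a weight of norm $\sqrt2$. By Lemma A.4, for integers $1\le k\le r$,
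$$\mathcal E_{\mu_*}(\mathbf k_A,N)\le4\rho^{k+1}+\frac{\kappa\,(Cr/k)^{k/2}}N.\tag{6}$$

#### A.3.2 Lower Bound

Fix $h>0$, and set
$$w_1=1-e^{-h^2},\qquad w_2=1-e^{-\kappa h^2},\qquad\rho_h=\frac{\sqrt{w_2}-\sqrt{w_1}}{\sqrt{w_2}+\sqrt{w_1}}.$$
Then $w_2\le\kappa w_1$, and $\rho_h\to\rho$ as $h\to0$. For a parameter $k$, put $p=k/(r\sqrt{w_1w_2})$ and $\ell=2\kappa^{1/4}\sqrt k$. Assume $p\le1/2$ and $k>\ell$.

Draw $\theta$ uniformly from $\{\pm1\}^r$. Let $A$ be diagonal, with $A_{ii}=\kappa$ if $i\le r$ and $\theta_i=-1$, and $A_{ii}=1$ otherwise. For $t\in[-1,1]$, let $\Pi_t$ be the following product law. Each coordinate $i\le r$ is uniform on $\{\pm h\}$ with probability $p(1+t\theta_i)$, and is zero otherwise. The remaining coordinates are zero. For an integer $j\ge1$ chosen below, let
$$\nu=\frac1\pi\int_0^\pi\cos(j\varphi)\,\Pi_{\cos\varphi}\,d\varphi,\qquad\text{so that }\|\nu\|\le1.$$

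**Correlation with the kernel.** Let $q_\pm=\frac p4(\sqrt{w_2}\pm\sqrt{w_1})^2$. Let $U$ be a sum of $r$ independent steps, each equal to $\pm1$ with probability $q_\pm$ and to $0$ otherwise. For $t=\cos\varphi$ and $\zeta=e^{i\varphi}$,
$$\mathbb E_\theta\int\mathbf k_A\,d\Pi_t=\Big(1-\frac p2\big[(1+t)w_1+(1-t)w_2\big]\Big)^r=\mathbb E(\rho_h\zeta)^U.$$
Extracting the coefficient of $\zeta^j$ gives $\mathbb E_\theta\int\mathbf k_A\,d\nu=\rho_h^j\Pr[U=j]$.

We have $\mathbb EU=k$ and $\operatorname{Var}U\le prw_2\le\sqrt\kappa\,k$. By Chebyshev's inequality, some integer $j\in[k-\ell,k+\ell]$ has $\Pr[U=j]\ge\frac3{4(2\ell+1)}$. Fix this $j$.

**Fourier transform.** Put $p_i=p(1-\cos h\omega_i)\in[0,2p]$. Then
$$\hat\Pi_t(\omega)=\prod_{i\le r}\big(1-p_i-t\theta_ip_i\big)=\sum_{S\subseteq[r]}(-t)^{|S|}\pi_S\prod_{i\in S}\theta_i,$$
where the numbers $\pi_S=\prod_{i\in S}p_i\prod_{i\in[r]\setminus S}(1-p_i)$ are nonnegative and sum to one. Integration against $\cos(j\varphi)$ removes every term with $|S|<j$. By Parseval's identity in $\theta$,
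$$\mathbb E|\hat\nu(\omega)|^2\le\sum_{|S|\ge j}\pi_S^2\le(2p)^j.$$

Lemma A.2 and Theorem 3.2 now give
$$\alpha^*\ge\frac{c\,\rho_h^{k+\ell}}{2\ell+1}\qquad\text{whenever}\quad N(2p)^{(k-\ell)/2}\le1.\tag{7}$$

#### A.3.3 Finishing the Proof

For (i), take $h=1$ and a constant $k$ with $(k-\ell)/2>C$. Then $p=O(1/r)$, so (7) applies for large $r$.

For (ii), let $k_*=2\ln N/\ln(r/\ln N)$. The assumptions give $k_*\to\infty$, $k_*=o(\ln N)$ and $\ln(r/k_*)\sim\ln(r/\ln N)$. So for all constants $C',t>0$ and $k\sim tk_*$,
$$(C'r/k)^{k/2}=N^{t+o(1)},\qquad\rho^k=N^{-o(1)}.$$
For $t<1$, apply (6) with $N/\sqrt{3\ln(1/\delta)}=N^{1-o(1)}$ in place of $N$. Theorem 3.2 then gives $\alpha^*\le\rho^{(t-o(1))k_*}$. For $t>1$, (7) applies and gives $\alpha^*\ge\rho_h^{(t+o(1))k_*}$. Let $t\to1$ and $h\to0$. ∎

### A.4 Proof of Proposition 3.5

Partition $\mathbb R^d$ by a randomly shifted grid of side $\sqrt d/\alpha^2$. Color the cells uniformly and pairwise independently with $\lceil\alpha^{-2}\rceil$ colors. Represent a point $x$ by the color of its cell and its offset $\tilde x$ in the cell, rounded to Euclidean precision $\alpha/\sqrt\kappa$. Round $A$ to a matrix $\tilde A$ in an $\alpha$-net of $\mathcal A(\kappa,d)$ in operator norm. Replace $\mathbf k_A(x-y)$ by
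$$\mathbf 1[x\text{ and }y\text{ have the same color}]\cdot\mathbf k_{\tilde A}(\tilde x-\tilde y).$$

If $x$ and $y$ share a cell, the error is $O(\alpha)$, because $\mathbf k_A(z)$ is $\sqrt\kappa$-Lipschitz in $z$ and $1$-Lipschitz in $A$. They are separated with probability at most $\alpha^2\|x-y\|$. In that case the error is at most $e^{-\|x-y\|^2}$, unless the colors collide, which has probability at most $\alpha^2$. So the replacement has root mean squared error $O(\alpha)$ for each pair, and hence for the KDE.

We are left with a set $\mathcal Q$ of $[0,1]$-valued linear queries over a finite universe $\mathcal U$, where
$$\ln|\mathcal U|=O\big(d\ln(d\kappa/\alpha)\big),\qquad\ln|\mathcal Q|=O\big(d^2\ln(d\kappa/\alpha)\big).$$
The $(\varepsilon,0)$-DP mechanism of Blum et al. (2013) answers all such queries within $\alpha$, with probability $1-\beta$, once $\varepsilon n\ge C(\ln|\mathcal U|\ln|\mathcal Q|+\ln(1/\beta))/\alpha^3$. Take $\beta=\alpha^2$ and rescale $\alpha$ by a constant. ∎
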